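# On Recursive Estimation with Complex Gains: Asymptotic Efficiency in Smooth Models of High Dimension

Claude

*Autonomous unpublished manuscript*

> The number $m$ of parameters is allowed to grow with the number $n$ of observations. Bias can then destroy the efficiency of stochastic approximation, and of maximum likelihood, once $m$ is large compared with $n^{1/2}$. We remove the bias by multiplying each step by $1+i$ or $1-i$, at random, and reporting the real part. All positive results assume a consistent starting point and local smoothness, moment and nondegeneracy bounds that do not depend on $m$. For an estimating equation of smoothness $s\in(2,\infty]$, the averaged recursion has the classical normal limit for each linear or smooth function of the parameter if $m(\log n)^{4/3}=o(n^{1-1/s})$. In models with analytic likelihood ratios, a related recursion attains the Fisher bound whenever $m=o(n)$. An example shows that no method can weaken this condition in general. For $m\le n^{1-\varepsilon}$, under stronger moment and starting conditions, the score can be replaced by simulations of a given estimator, with no increase over that estimator's locally averaged variance.

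## 1. Introduction

We study the following problem, in which the number of parameters may grow with the sample size.

**1.1. Assumption.** For each $n$, $Y,Y_1,\dots,Y_n$ are independent identically distributed random elements of a measurable space $\mathcal Y$, and $\theta\in R^m$ is an unknown parameter of their distribution. The *gains* $w_1,\dots,w_n$ are independent of each other and of the observations, and equal $1+i$ or $1-i$ with probability $\frac12$ each. An auxiliary estimate $\delta\in R^m$ is independent of all these variables, and $\|\delta-\theta\|\to0$ in probability. The dimension $m$, the distribution, $\theta$, and all functions below may depend on $n$.

**1.2. Remarks.** In a model with score $\ell$ and Fisher information $I$, Sakrison (1965) proposed the recursion

$$\theta_{t+1}=\theta_t+t^{-1}I(\theta_t)^{-1}\ell_{\theta_t}(Y_t).\tag{1}$$

Nevel'son and Has'minskij (1972) proved its asymptotic normality. Fabian (1978) allowed a general estimating function in place of the score, and showed that local conditions suffice when a consistent auxiliary estimate is at hand. Averaging the iterates makes the matrix factor unnecessary (Polyak and Juditsky, 1992). Thus, for fixed $m$, recursion loses nothing to first order.

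The savings from recursion are greatest when $m$ is large, and there a new obstacle appears. The error of a good estimate has squared length of order $m/n$. Nonlinearity can turn this into a bias of order $m/n$ in a single coordinate, whose standard error is only of order $n^{-1/2}$. Both (1) and maximum likelihood can therefore fail when $m/n^{1/2}\to\infty$ (Theorem 5.4). We ask how large $m$ can be if an efficient estimate is to exist, and whether a recursive estimate reaches that limit.

After fixing notation and conditions we review earlier answers (Remark 1.6) and state ours (Remark 1.7).

**1.3. Notation, conventions.** A prime denotes transposition and a star conjugate transposition. The norm $\|\cdot\|$ is the Euclidean or the operator norm, $\mathbf 1$ is the identity matrix, and $B(x,r)$ is an open ball in $\mathbb C^m$. Dots denote derivatives; the derivative of a scalar function is a row. The $\sigma$-algebra $\mathcal F_t$ is generated by $\delta$ and the pairs $(Y_j,w_j)$, $j<t$. Conditional expectation given $\mathcal F_t$ is $E_t$, and $\chi$ denotes an indicator.

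The numbers $M\ge2$, $s\in(2,\infty]$ and $p\in[5,\infty)$ are fixed. The letter $C$ denotes constants depending only on fixed numbers, and never on $m$ or $n$. Limits are taken as $n\to\infty$. Since everything else may vary with $n$, the results are uniform over the problems satisfying their hypotheses. If $\delta$ is computed from $o(n)$ additional observations, counting these does not change the conclusions.

Suppose $u$ is holomorphic on $B(x,r)$, takes values in a Banach space, and $\|u\|\le A$. Cauchy's inequalities on complex lines bound its first three derivatives on $B(x,r/2)$, as multilinear maps, by $A$ times a constant depending only on $r$. Schwarz's lemma gives $\|u(z)-u(x)\|\le2A\|z-x\|/r$. We use both facts freely.

Put $B=B(\theta,1/M)$. A scalar or vector function $h$ belongs to $\mathcal A_s$ if it is real at real points and there is a holomorphic $h_0$ on $B$ with

$$\|h_0(z)-h_0(\theta)\|\le M,\qquad \|h(z)-h_0(z)\|\le M\|z-\theta\|^s\qquad(z\in B).$$

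Terms with exponent $s$ are read as zero if $s=\infty$. We write $\dot h(\theta)$ for the real matrix $\dot h_0(\theta)$. For every real unit vector $v$, the function $v'z$ is in $\mathcal A_\infty$.

**1.4. Condition.** Assumption 1.1 holds, $q:\mathbb C^m\times\mathcal Y\to\mathbb C^m$ is measurable and real for real first argument, and the following requirements are met.

(i) For all $z\in B$ and all unit vectors $v\in\mathbb C^m$,

$$E|v'q(z,Y)|^4\le M,\qquad E|v'(q(z,Y)-q(\theta,Y))|^2\le M\|z-\theta\|.$$

(ii) The function $D(z)=Eq(z,Y)$ is in $\mathcal A_s$ and vanishes at $\theta$. The matrix $H=\dot D(\theta)$ satisfies $x'Hx\ge\|x\|^2/M$ for real $x$.

The covariance matrix of $q(\theta,Y)$ is denoted by $\Sigma$.

**1.5. Condition.** Assumption 1.1 holds. For real $x\in B$, $Q_x$ is a probability with a positive density $f_x$ with respect to a measure $\nu$, and $Y$ has distribution $Q_\theta$. For every real $x\in B$, the map $x_1\mapsto f_{x_1}/f_x$ extends to a holomorphic map from $B$ into complex $L_p(Q_x)$, with norm at most $M$.

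**1.6. Remark.** The question of how fast $m$ may grow goes back to Huber (1973). Portnoy (1988), for exponential families, and He and Shao (2000), for smooth M-estimates, obtain normality of linear functions when $m^2/n\to0$, the latter up to a logarithm. Special structure gives more, as in logistic regression with Gaussian covariates (Sur and Candès, 2019). For general estimating equations, the widest range known to us is $m\ll n^{2/3}$, up to logarithms, obtained with the jackknife by Lin, Su, Mou, Ding and Wainwright (2024).

Corrections of higher order reach $m\le n^{1-\varepsilon}$ for functionals of smoothness $s>1/\varepsilon$. This is known in Gaussian shift models (Koltchinskii and Zhilova, 2021). It is also known when one already has an estimate that is nearly Gaussian (Koltchinskii, 2022), or whose linear functions converge at rate $n^{-1/2}$ (Koltchinskii and Li, 2023). For certain functionals of a mean, including linear regression coefficients, Chang and Kuchibhotla (2026) reach $m\log^2n=o(n)$. These methods use an iterated bootstrap or expansions of high order.

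**1.7. Remark.** We prove three positive results.

(a) Under Condition 1.4, the averaged Robbins–Monro procedure with gains $1\pm i$ has the classical normal limit if $m(\log n)^{4/3}=o(n^{1-1/s})$ (Theorem 3.2). It stores $O(m)$ numbers and estimates no matrix, and its imaginary part supplies confidence intervals. It covers misspecified logistic regression with $m\le n^{1-\varepsilon}$, coefficients of bounded norm, and nondegenerate covariates with enough moments (Theorem 5.2).

(b) Under Condition 1.5, with information bounded below, a recursive estimate attains the Fisher bound for every function in $\mathcal A_\infty$ if $m=o(n)$ (Theorem 4.3). For this class of models the condition $m=o(n)$ is necessary (Theorem 5.4).

(c) Let $m\le n^{1-\varepsilon}$ and $\|\delta-\theta\|\le n^{-\varepsilon/4}$, and let Condition 1.5 hold with $p>8/\varepsilon$. Take any bounded estimator whose normalized error has a bounded covariance matrix under a specified local prior. Simulation converts it into a recursive estimate with a centered normal limit and no larger variance (Theorem 4.6).

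The idea of imaginary noise is not ours. Adding it to an estimate removes the bias of an entire function of a *normal* mean (Stefanski, 1989; Stefanski and Cook, 1995). Likewise, holomorphic functions of conformal martingales have no Itô correction (Getoor and Sharpe, 1972). Complex steps are used to raise the order of deterministic integrators (Castella et al., 2009), and real random gains are used to bootstrap stochastic approximation (Fang, Xu and Yang, 2018). What we add is that gains $1\pm i$ make the errors of a recursion nearly conformal without normality or knowledge of the noise. The remaining bias is negligible for $m$ nearly as large as $n$.

Section 2 contains the basic lemma. Section 3 treats estimating equations and Section 4 parametric models. Section 5 gives examples and the negative results.

## 2. A lemma

**2.1. Remark.** Three properties of the gains are used:

$$Ew_t=1,\qquad Ew_t^2=0,\qquad \operatorname{Re}w_t=1.$$

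The first preserves the mean step. The second removes the quadratic bias. The third gives all observations equal weight in the real part, which preserves efficiency.

**2.2. Lemma.** *Fix $r,K>0$, and let $\gamma,A>0$ and $d\ge1$. For $t\le n$, let $u_t$ be a nonrandom holomorphic function on $B(0,r)$ with $|u_t|\le A$. Let $x_t\in B(0,r/2)$ and $h_t\in\mathbb C^m$ be $\mathcal F_t$-measurable, and let $\xi_t\in\mathbb C^m$ be measurable with respect to $\mathcal F_t$ and $Y_t$. Suppose*

$$\|h_t\|\le K,\qquad\|E_t\xi_t\|\le K,\qquad E\|\xi_t\|^4\le Kd^2.$$

*Put $\Delta_t=\gamma(w_t\xi_t-h_t)$. If all $x_t+\Delta_t$ lie in $B(0,r/2)$ on an event $G$, then*

$$E\chi_G\Big|\sum_{t=1}^n\big[u_t(x_t+\Delta_t)-u_t(x_t)-\dot u_t(x_t)\Delta_t\big]\Big|\le CA\big(n^{1/2}\gamma^2d+n\gamma^2+n\gamma^3d^{3/2}\big).\tag{1}$$

**Proof.** Put $V_t=\ddot u_t(x_t)[\Delta_t,\Delta_t]$. On $G$, Taylor's formula shows that the $t$th summand differs from $V_t/2$ by at most $CA\|\Delta_t\|^3$. Since $E\|\Delta_t\|^4\le C\gamma^4d^2$, these differences contribute the last term of (1).

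The form $\ddot u_t(x_t)$ is complex bilinear, and $w_t$ is independent of $(\mathcal F_t,\xi_t)$. Hence

$$E_tV_t=\gamma^2\big(\ddot u_t(x_t)[h_t,h_t]-2\ddot u_t(x_t)[E_t\xi_t,h_t]\big),$$

because the term quadratic in $\xi_t$ carries the factor $Ew_t^2=0$. So $|E_tV_t|\le CA\gamma^2$, which gives the middle term. Finally, the $V_t-E_tV_t$ are martingale differences with second moments at most $CA^2\gamma^4d^2$. Their sum gives the first term. ∎

**2.3. Remark.** With real gains the middle term of (2.2.1) would be $n\gamma^2d$. This is the source of the barrier at $m=n^{1/2}$.

## 3. Approximation with a general estimating function

**3.1. Assumption.** Condition 1.4 holds. The numbers $a=a_n$ satisfy $a\to\infty$, $a\le\log n$ and

$$a^3m(\log n)^{4/3}=o(n^{1-1/s}).\tag{1}$$

With $\gamma=a^2n^{-1}\log n$ and $k=\lceil n/a\rceil$,

$$z_1=\delta,\qquad z_{t+1}=z_t-\gamma w_t\,q(z_t,Y_t).\tag{2}$$

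The measurable function $g:\mathbb C^m\to\mathbb C$ is in $\mathcal A_s$, and

$$\hat g=(n-k)^{-1}\sum_{t=k+1}^ng(z_{t+1}).\tag{3}$$

Suitable numbers $a$ exist whenever $m(\log n)^{4/3}=o(n^{1-1/s})$. A single average of the $z_{t+1}$ serves for all linear $g$.

**3.2. Theorem.** *Under Assumption 3.1,*

$$n^{1/2}(\hat g-g(\theta))=-n^{-1/2}\sum_{t=1}^nw_t\,\dot g(\theta)H^{-1}q(\theta,Y_t)+o_P(1).\tag{1}$$

**Proof.** We may take $\theta=0$, $g(0)=0$ and $n$ large. Let $D_0$ and $g_0$ be the holomorphic functions associated with $D$ and $g$. Write $q_t=q(z_t,Y_t)$ and $\rho^2=a\gamma(m+n^{1/2})$. From (3.1.1), $a\le\log n$ and $s>2$,

$$\rho\to0,\qquad n^{1/2}\rho^s\to0,\qquad n^{1/2}\gamma^2m^{3/2}\to0.\tag{2}$$

Also $\gamma k\ge a\log n$, so $e^{-c\gamma k}=o(n^{-1})$ for every fixed $c>0$. By 1.4(i) and Minkowski's inequality, $E\|q(z,Y)\|^4\le Mm^2$ on $B$.

Near $0$, both $D(z)$ and $D_0(z)$ differ from $Hz$ by at most $C\|z\|^2$. Since $H$ is real, $\operatorname{Re}z^*Hz\ge\|z\|^2/M$. Put $\lambda=1/(2M)$. There is therefore a fixed $r\in(0,1/M)$ such that, on $B(0,r)$,

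$$\operatorname{Re}z^*D(z)\ge\lambda\|z\|^2,\qquad\|D(z)\|\le C\|z\|,$$

and the same holds for $D_0$. The holomorphic map $F(z)=z-\gamma D_0(z)$ then satisfies

$$\|F(z)\|\le e^{-\lambda\gamma/2}\|z\|\ \text{ on }B(0,r),\qquad\|\mathbf 1-\gamma H\|\le e^{-\lambda\gamma/2}.\tag{3}$$

*The iterates stay near $0$.* Let $\tau$ be the first $t$ with $\|z_t\|\ge r/2$. Since $|w_t|^2=2$, for $t<\tau$ we have

$$\|z_{t+1}\|^2=\|z_t\|^2-2\gamma\operatorname{Re}(w_tz_t^*q_t)+2\gamma^2\|q_t\|^2\le(1-2\lambda\gamma)\|z_t\|^2+C\gamma^2m+e_t.$$

Here $e_t=\|z_{t+1}\|^2-E_t\|z_{t+1}\|^2$ for $t<\tau$, and $e_t=0$ otherwise. By 1.4(i), $Ee_t^2\le C(\gamma^2+\gamma^4m^2)\le C\gamma^2$. Let $W=\max_{t\le n}|e_1+\dots+e_t|$. Doob's inequality gives $EW^2\le Cn\gamma^2$. Iterating the last display and summing by parts,

$$\|z_t\|^2\le e^{-2\lambda\gamma(t-1)}\|z_1\|^2+C\gamma m+2W\qquad(t\le\min(\tau,n+1)).$$

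The event $G=\{\|z_1\|\le r/4,\ W\le a\gamma n^{1/2}\}$ has probability tending to one. On $G$ the right side is less than $r^2/4$. Consequently, on $G$,

$$\tau>n+1,\qquad\|z_t\|\le C\rho\quad(k/2<t\le n+1).\tag{4}$$

In particular, replacing $g$ by $g_0$ changes $\hat g$ by at most $C\rho^s$ on $G$.

*A telescoping sum.* We compare the iterates with the orbits of $F$, as in the weak error analysis of Talay and Tubaro (1990). For $0\le j\le n$ put

$$u_j=(n-k)^{-1}\sum_{t=\max(j,k+1)}^ng_0\circ F^{t-j},$$

where powers of $F$ denote iterates. These functions are holomorphic on $B(0,r)$. By (3) and $|g_0(z)|\le C\|z\|$,

$$|u_j|\le C(n\gamma)^{-1}e^{-\lambda\gamma(k-j)_+/2}.\tag{5}$$

On $G$,

$$g_0(z_{t+1})=g_0(F^t(z_1))+\sum_{j=1}^t\big[g_0(F^{t-j}(z_{j+1}))-g_0(F^{t-j}(F(z_j)))\big].$$

Average over $k<t\le n$. As $|u_0|=o(n^{-1})$ by (5), we obtain

$$\hat g=\sum_{j=1}^n\big[u_j(z_{j+1})-u_j(F(z_j))\big]+o(n^{-1/2})\quad\text{on }G.$$

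Apply Lemma 2.2 with $A=C/(n\gamma)$ and $d=m$. For $j<\tau$ take $x_j=F(z_j)$, $\xi_j=-q_j$ and $h_j=-D_0(z_j)$, so that $x_j+\Delta_j=z_{j+1}$. For $j\ge\tau$ take all three equal to zero. The bound (2.2.1), multiplied by $n^{1/2}$, is

$$C(\gamma m+n^{1/2}\gamma+n^{1/2}\gamma^2m^{3/2}),$$

which tends to zero by (2). Put $b_j=n\gamma\,\dot u_j(x_j)$. Then

$$\hat g=-n^{-1}\sum_{j=1}^n\chi_{\{j<\tau\}}b_j(w_jq_j-D_0(z_j))+o_P(n^{-1/2}).\tag{6}$$

By (5), $\|b_j\|\le Ce^{-\lambda\gamma(k-j)_+/2}$. Splitting the sum at $k/2$ and using (4), we see that replacing $D_0$ by $D$ changes (6) by at most $C(e^{-\lambda\gamma k/4}+\rho^s)=o(n^{-1/2})$ on $G$.

*The linear term.* Put $b=\dot g(0)H^{-1}$, so that $\|b\|\le C$. The variables

$$\zeta_j=\chi_{\{j<\tau\}}b_j(w_jq_j-D(z_j))-w_j\,b\,q(0,Y_j)$$

are martingale differences with $E_j|\zeta_j|^2\le C$. For $k<j\le n-k$, relation (3) gives, uniformly,

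$$n\gamma\,\dot u_j(0)=\frac n{n-k}\,b\,\big(\mathbf 1-(\mathbf 1-\gamma H)^{n-j+1}\big)=b+o(1).$$

For such $j$, consider the $\mathcal F_j$-measurable event $\{j<\tau,\ \|z_j\|\le C\rho\}$, which contains $G$. On it, $\|b_j-b\|\le C\rho+o(1)$ and $\|D(z_j)\|\le C\rho$. By 1.4(i), $E_j|\zeta_j|^2=o(1)$ uniformly there. Since $k=o(n)$ and $P(G)\to1$, we get $n^{-1}\sum E|\zeta_j|^2\to0$. Thus $n^{-1/2}\sum\zeta_j\to0$ in probability, which proves (1). ∎

**3.3. Corollary.** *Let Assumption 3.1 hold, and let $\sigma^2=\dot g(\theta)H^{-1}\Sigma(H^{-1})'\dot g(\theta)'$ be bounded away from zero. Then*

$$n^{1/2}(\operatorname{Re}\hat g-g(\theta))/\sigma\to_{\mathscr L}N(0,1).$$

*Fix $l\ge1$, and compute $\hat g_1,\dots,\hat g_l$ from the same observations with independent gains. Then*

$$(\operatorname{Re}\hat g_1-g(\theta))\Big/\Big(l^{-1}\sum_{j=1}^l(\operatorname{Im}\hat g_j)^2\Big)^{1/2}$$

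*converges in law to Student's distribution with $l$ degrees of freedom.*

**Proof.** Let $\epsilon_{tj}=\pm1$ be the imaginary part of the $t$th gain in run $j$. The vectors $\sigma^{-1}\dot g(\theta)H^{-1}q(\theta,Y_t)\,(1,\epsilon_{t1},\dots,\epsilon_{tl})$ are independent and centered, with covariance $\mathbf 1$ and bounded fourth moments. Apply Lyapunov's theorem and (3.2.1). ∎

**3.4. Remark.** If $q$ is the negative score and $H=\Sigma=I(\theta)$, then $\sigma^2$ is the Fisher bound. The Student interval is analogous to the cheap bootstrap interval of Lam (2022).

## 4. Approximation in a parametric model

**4.1. Remark.** When the model is known, the logarithm can be removed. Let Condition 1.5 hold. Multiplying the extension of $f_{x_1}/f_x$ by $f_x$ gives a holomorphic map $z\mapsto f_z$ into $L_1(\nu)$. It does not depend on $x$, since it is determined by its values at real points. The score is $\ell_x=\dot f_x'/f_x$. It has mean zero under $Q_x$, and $I(\theta)=E\ell_\theta(Y)\ell_\theta(Y)'$.

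Write $|\cdot|_{p,x}$ for the norm in $L_p(Q_x)$. For real $x,x_1\in B(\theta,1/(2M))$ and unit $v$, Cauchy's inequalities give

$$|v'\ell_x|_{p,x}\le C,\qquad|f_{x_1}/f_x-1|_{p,x}+|(\dot f_{x_1}-\dot f_x)v/f_x|_{p,x}\le C\|x_1-x\|.\tag{1}$$

Given $\psi:\mathcal Y\to R^m$, put $\mu(z)=\int\psi f_z\,d\nu$ and run the recursion

$$\mu_1=0,\qquad\mu_{t+1}=\mu_t-t^{-1}(\mu_t-w_t\psi(Y_t)).\tag{2}$$

Let $\hat z$ be the root of $\mu(z)=\mu_{n+1}$ in $B(\delta,1/(2M))$ nearest to $\delta$. If this does not define a unique point, let $\hat z=\delta$. The recursion carries one vector in $\mathbb C^m$, and solving the equation requires no return to the data.

**4.2. Lemma.** *Let Condition 1.5 hold with nonrandom $\delta$, and let $g\in\mathcal A_\infty$. Put $J=E\psi(Y)\ell_\theta(Y)'$. Suppose that, for a fixed $K$, numbers $1\le d=o(n)$ and all real unit $v$,*

$$E(v'\psi(Y))^2\le K,\quad E\|\psi(Y)\|^4\le Kd^2,\quad\|J^{-1}\|\le K,\quad\|\mu(\theta)\|\to0.$$

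*Then*

$$n^{1/2}(g(\hat z)-g(\theta))=n^{-1/2}\sum_{t=1}^nw_t\,\dot g(\theta)J^{-1}(\psi(Y_t)-\mu(\theta))+o_P(1).\tag{1}$$

**Proof.** The Cauchy–Schwarz inequality bounds $|v'\mu(z)|$ by $K^{1/2}M$. So $\mu$ is holomorphic on $B$, with $\|\mu\|\le C$ and $\dot\mu(\theta)=J$. Choose a fixed $r_1\in(0,1/(2M))$ with $\|\mathbf 1-J^{-1}\dot\mu(z)\|\le\frac12$ for $\|z-\theta\|\le r_1$, and put $r=r_1/(2K)$. For $S\in B(0,r)$, the map

$$z\mapsto z-J^{-1}(\mu(z)-\mu(\theta)-S)$$

is a contraction of the closed ball of radius $r_1$ about $\theta$. Its fixed point $z(S)$ is a uniform limit of holomorphic functions of $S$, and so is holomorphic. Also $\|z(S)-\theta\|\le2K\|S\|$ and $\dot z(0)=J^{-1}$. Put $u(S)=g(z(S))-g(\theta)$.

Let $S_t=n^{-1}\sum_{j<t}(w_j\psi(Y_j)-\mu(\theta))$. This is a martingale, with $S_{n+1}=\mu_{n+1}-\mu(\theta)$ and $E\max_t\|S_t\|^2\le Cd/n\to0$. Therefore, with probability tending to one, all $S_t$ lie in $B(0,r/2)$ and $\hat z=z(S_{n+1})$.

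Apply Lemma 2.2 with $u_t=u$, $\gamma=1/n$, $\xi_t=\psi(Y_t)$ and $h_t=\mu(\theta)$. Take $x_t=S_t$ if $\|S_t\|<r/2$, and $x_t=0$ otherwise. The bound (2.2.1), multiplied by $n^{1/2}$, is $C(d/n+n^{-1/2}+(d/n)^{3/2})\to0$. Hence

$$n^{1/2}(g(\hat z)-g(\theta))=n^{-1/2}\sum_t\dot u(x_t)(w_t\psi(Y_t)-\mu(\theta))+o_P(1).$$

Replacing $\dot u(x_t)$ by $\dot u(0)=\dot g(\theta)J^{-1}$ changes the right side by a martingale with second moment at most $C\max_tE\|x_t\|^2\to0$. Finally, $n^{-1/2}\sum(w_t-1)\mu(\theta)\to0$ in probability. This gives (1). ∎

**4.3. Theorem.** *Let Condition 1.5 hold with $p=5$, and let $\|I(\theta)^{-1}\|\le M$ and $m=o(n)$. Take $\psi=\ell_\delta$ in (4.1.2). Then, for every $g\in\mathcal A_\infty$,*

$$n^{1/2}(g(\hat z)-g(\theta))=n^{-1/2}\sum_{t=1}^nw_t\,\dot g(\theta)I(\theta)^{-1}\ell_\theta(Y_t)+o_P(1).\tag{1}$$

*If the Fisher bound $\sigma^2=\dot g(\theta)I(\theta)^{-1}\dot g(\theta)'$ is bounded away from zero, both conclusions of Corollary 3.3 hold with $g(\hat z)$ in place of $\hat g$.*

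**Proof.** It suffices to treat every nonrandom sequence with $\|\delta-\theta\|\to0$. The conclusion is then uniform over shrinking balls, and we may condition on $\delta$.

By Hölder's inequality and (4.1.1), for real unit $v$,

$$E|v'\ell_\delta(Y)|^4\le|v'\ell_\delta|_{5,\delta}^4\,|f_\theta/f_\delta|_{5,\delta}\le C.$$

Thus $E\|\psi(Y)\|^4\le Cm^2$. Next,

$$\ell_\delta-\ell_\theta=\ell_\delta(1-f_\delta/f_\theta)+(\dot f_\delta-\dot f_\theta)'/f_\theta.$$

With the preceding bound and (4.1.1), this gives $|v'(\ell_\delta-\ell_\theta)|_{2,\theta}\le C\|\delta-\theta\|$. Hence $\|\mu(\theta)\|\to0$ and $\|J-I(\theta)\|\to0$, and Lemma 4.2 applies with $d=m$. The summands of (4.2.1) and (1) differ by independent centered variables whose variance tends to zero. This proves (1). The rest follows as in Corollary 3.3. ∎

**4.4. Remark.** The auxiliary estimate need not restrict $m$ further. Suppose the parameter set has diameter at most $M$, and $x\mapsto Q_x$ is $M$-Lipschitz in total variation. Suppose also that, for each $\varepsilon>0$, parameters at distance at least $\varepsilon$ have laws separated in total variation, uniformly in $n$. There is an $\varepsilon$-net with at most $(C/\varepsilon)^m$ points. The minimum distance estimate of Yatracos (1985) from $n_0$ observations therefore has expected total variation error at most $C\varepsilon+C(m\log(C/\varepsilon)/n_0)^{1/2}$. Taking $n_0=\lceil(mn)^{1/2}\rceil=o(n)$ and letting $\varepsilon\to0$ slowly gives a consistent $\delta$. We do not claim that this particular $\delta$ is cheap to compute.

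The score, too, may be hard to compute in a model that is easy to simulate. For fixed $m$, simulation methods go back to McFadden (1989), and efficient ones are given by Nickl and Pötscher (2010). We next obtain $\psi$ from any good estimator. The tools are the projection of Hájek (1968) and the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

**4.5. Assumption.** Condition 1.5 holds, with $\delta$ nonrandom or conditioned upon. Numbers $\rho>0$ satisfy

$$\|\delta-\theta\|\le\rho,\qquad m/n=o(\rho^2),\qquad\rho\,n^{2/p}\to0.\tag{1}$$

Under the prior $\Pi$, the coordinates of $x-\delta$ are independent with density $h^{-1}\cos^2(\pi t/2h)$ on $|t|\le h=\rho m^{-1/2}$. The estimator $T:\mathcal Y^n\to R^m$ satisfies $\|T-\delta\|\le M$. When $x$ is drawn from $\Pi$ and the sample from $Q_x^n$, the covariance matrix $V$ of $n^{1/2}(T-x)$ satisfies $\|V\|\le M$.

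Given $y$, draw $x$ from $\Pi$, a sample from $Q_x^n$, and a uniform index $j\le n$. Record $n$ times the change in $T$ caused by replacing the $j$th member of the sample by $y$. Let $\tilde\psi(y)$ be the mean of $n^3$ independent repetitions. Put $\psi=\tilde\psi$ if $\|\tilde\psi\|^2\le(mn)^{1/2}$, and $\psi=0$ otherwise. Fresh random numbers are used for each observation.

**4.6. Theorem.** *Let Assumption 4.5 hold, let $g\in\mathcal A_\infty$, and use this $\psi$ in (4.1.2). Then the Lévy distance between the law of $n^{1/2}(\operatorname{Re}g(\hat z)-g(\theta))$ and $N(0,\sigma^2)$ tends to zero, for numbers*

$$\sigma^2\le\dot g(\theta)V\dot g(\theta)'+o(1).$$

**Proof.** Regard the random numbers as part of the observation. This changes no likelihood ratio. Write $E^x$ for expectation under $Q_x$ or $Q_x^n$. All estimates below are uniform in real unit vectors $v,v_1$. Put

$$c_x(y)=\sum_{j=1}^n\big(E^x[T\mid Y_j=y]-E^xT\big).$$

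Then $\|c_x\|\le2Mn$ and $E^xc_x=0$. Given $y$, the variable $v'\tilde\psi(y)$ has mean $\int v'c_x(y)\,\Pi(dx)$ and variance at most $4M^2/n$.

The projections of $v'(T-E^xT)$ on single observations are orthogonal. So

$$E^x(v'c_x)^2\le n\operatorname{Var}^x(v'T),\qquad\int E^x(v'c_x)^2\,\Pi(dx)\le v'Vv.\tag{1}$$

On the support of $\Pi$ we have $\|x-\theta\|\le2\rho$. Hölder's inequality and (4.1.1) give

$$|E^\theta(v'c_x)^2-E^x(v'c_x)^2|\le C\rho\,(2Mn)^{2/p}\big(E^x(v'c_x)^2\big)^{1-1/p}.$$

Together with (1), (4.5.1) and Jensen's inequality, this yields

$$E(v'\psi)^2\le E(v'\tilde\psi)^2\le v'Vv+o(1).\tag{2}$$

Hence $E\|\tilde\psi\|^2\le Cm$ and $P(\psi\ne\tilde\psi)\le C(m/n)^{1/2}\to0$. By Hölder's inequality, (2) and (4.1.1), the truncation changes $Ev'\tilde\psi$ and $E(v'\tilde\psi)(v_1'\ell_\theta)$ by $o(1)$.

Differentiating the product density shows that $\int c_x\dot f_x\,d\nu$ is the derivative of $E^xT$. Let $\omega(x)$ be the gradient of the log density of $\Pi$. It has mean zero and covariance $\pi^2m\rho^{-2}\mathbf 1$. Integration by parts gives

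$$\int\!\!\int c_x\dot f_x\,d\nu\,\Pi(dx)-\mathbf 1=-\int(E^xT-x)\,\omega(x)'\,\Pi(dx).$$

The right side is a covariance, so its norm is at most $\pi(m\|V\|/n)^{1/2}/\rho\to0$. By (4.1.1),

$$|E^\theta v'c_x|+\Big|\int v'c_x\,(\dot f_\theta-\dot f_x)v_1\,d\nu\Big|\le C\rho\,\big(E^x(v'c_x)^2\big)^{1/2}.$$

Integrating over $\Pi$ and allowing for the truncation, we find $\|\mu(\theta)\|\to0$ and $\|J-\mathbf 1\|\to0$.

Lemma 4.2 now applies with $d=(mn)^{1/2}$, and by (2) we may replace $J^{-1}$ by $\mathbf 1$ in its conclusion. The real parts of the summands are bounded by $Cd^{1/2}=o(n^{1/2})$. Their variance $\sigma^2$ satisfies the stated bound by (2). Lindeberg's theorem completes the proof. ∎

## 5. Special cases and comparisons

**5.1. Remark.** Condition 1.4 does not require $q$ to be analytic. Let $s\ge3$ be an integer, and suppose $q(x,y)$ is given for real $x$, with $s-1$ derivatives. Extend it by

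$$q(x+ih,y)=\sum_{j<s}\frac{i^j}{j!}\,q^{(j)}(x,y)[h,\dots,h].$$

Suppose these derivatives commute with expectation, and $D$ has derivatives up to order $s$ that are uniformly bounded as multilinear maps on a fixed real ball about $\theta$. Let $D_0$ be the Taylor polynomial of $D$ at $\theta$, of degree $s-1$. Then $\|D^{(j)}(x)-D_0^{(j)}(x)\|\le C\|x-\theta\|^{s-j}$, and the extension formula is exact for $D_0$. So the extended $D$ is in $\mathcal A_s$ for a suitable $M$. Part (i) of Condition 1.4 must be checked for the extension. A real function $g$ can be extended in the same way. Often a simpler extension is available, as in the next result.

**5.2. Theorem.** *Fix $K\ge1$ and an integer $s\ge3$. Let $Y=(X,R)$ with $X\in R^m$ and $0\le R\le1$. Suppose that, for all real unit $v$,*

$$E|v'X|^{s+1}\le K,\qquad E(v'X)^2\ge1/K.$$

*Let $\theta$ minimize the logistic risk $E[\log(1+e^{X'x})-RX'x]$ over all real $x$, and let $\|\theta\|\le K$. Put $\varphi(\zeta)=(1+e^{-\zeta})^{-1}$ if $|\operatorname{Im}\zeta|\le1$, and $\varphi(\zeta)=\varphi(\operatorname{Re}\zeta)$ otherwise.*

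*Then $q(z,Y)=X(\varphi(X'z)-R)$ satisfies 1.4(i) and (ii). If $m(\log n)^{4/3}=o(n^{1-1/s})$, the conclusion of Theorem 3.2 holds for every $g(z)=v'z$ with $v$ a real unit vector. The whole procedure, including its auxiliary estimate, makes one pass through $n+o(n)$ observations, with $O(m)$ storage and $O(m)$ operations per observation.*

**Proof.** We have $|\varphi|\le1$ everywhere. For real $x$, complex $h$ and each fixed integer $l\ge1$,

$$\Big|\varphi(x+h)-\sum_{j<l}\varphi^{(j)}(x)h^j/j!\Big|\le C|h|^l.\tag{1}$$

For $|h|\le\frac12$ this follows from Cauchy's inequalities. For $|h|>\frac12$ it holds because $\varphi$ and its Taylor coefficients are bounded.

Boundedness and (1) with $l=1$ give 1.4(i). Define the polynomial $D_0$ by replacing $\varphi(X'z)$ in $Eq(z,Y)$ by its Taylor polynomial of degree $s-1$ at $X'\theta$. Hölder's inequality bounds $\|D_0\|$ by $C$ on $B(\theta,1)$. By (1) with $l=s$,

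$$|v'(D(z)-D_0(z))|\le CE|v'X||X'(z-\theta)|^s\le C\|z-\theta\|^s.$$

So $D\in\mathcal A_s$ for a suitable $M$, and $D(\theta)=0$ because $\theta$ minimizes the risk. For $\|x\|\le K$ and $b>0$, the Cauchy–Schwarz and Chebyshev inequalities give

$$E\dot\varphi(X'x)(v'X)^2\ge\dot\varphi(b)\,E(v'X)^2\chi_{\{|X'x|\le b\}}\ge\dot\varphi(b)(1/K-C/b).$$

Taking $b$ large and fixed proves 1.4(ii). It also shows that the risk is strongly convex on $\{\|x\|\le K\}$, with a fixed constant.

For $\delta$, take the average of $n_0=\lceil(mn)^{1/2}\rceil$ real stochastic gradient iterates, projected on this ball, with step $(mn_0)^{-1/2}$. The gradients have second moment at most $Cm$. The standard bound for convex problems (Nemirovski et al., 2009, Section 2.2) then gives expected excess risk at most $C(m/n_0)^{1/2}\to0$. By strong convexity, $\delta$ is consistent. ∎

Neither the correctness of the logistic model nor the law of $X$ was used.

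**5.3. Remark.** Condition 1.5 passes from a model to any function of its observation. Indeed, the new likelihood ratio is a conditional expectation of the old one, and conditional expectation contracts $L_p$. For $N(x,\mathbf 1)$ the extended ratio is $\exp(h'Z-h'h/2)$, where $h=z-x$ and $Z$ is standard normal. Its $L_p$ norm is at most $\exp(p\|h\|^2/2)$.

Consequently Condition 1.5 holds for each $p$, with $M=e^{p/2}$, in every model

$$Y=\Psi(\theta+Z,U),$$

where $\Psi$ is measurable and $U$ is independent of $Z$, with a law free of $\theta$. This includes normal location mixtures with known weights, and censored, rounded or incomplete normal vectors. Theorem 4.3 then needs only a lower bound on the information and a consistent start.

In these models the estimate of Theorem 4.6 needs no likelihood for $Y$. With $h=z-\delta$,

$$\mu(z)=E\,\psi(\Psi(\delta+Z,U))\exp(h'Z-h'h/2).$$

As $\|\psi\|^2\le n$, an average of $n^3$ simulated terms has root mean square error $O(n^{-1})$. Since $\|J-\mathbf 1\|\to0$, the map $z\mapsto z-\mu(z)+\mu_{n+1}$ has Lipschitz constant at most $\frac12$ on a fixed ball about $\theta$. So $O(\log n)$ simulated iterations from $\delta$ give $\hat z$ within $o_P(n^{-1/2})$. The total number of evaluations of $\Psi$ and $T$ is polynomial in $n$, though large.

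**5.4. Theorem.** *Let $\theta=(\alpha,\beta)\in R\times R^{m-1}$, and let $Y$ be normal with mean $(\alpha+\beta'\beta,\beta)$ and covariance $\mathbf 1$. For $\|\theta\|\le1$, this model meets the requirements on densities and information in Theorem 4.3. The Fisher bound for $\alpha$ is $1+4\|\beta\|^2$. Moreover:*

(i) *Let $\theta=0$ and $m/n^{1/2}\to\infty$. Then $n^{1/2}|\hat\alpha|\to\infty$ in probability, both for maximum likelihood and for the recursion (1.2.1) started at $\theta$.*

(ii) *If $m/n$ does not tend to zero, no sequence of estimators satisfies $n^{1/2}(\hat\alpha-\alpha)\to_{\mathscr L}N(0,1)$ along every sequence of parameters with $\|\theta\|\to0$.*

**Proof.** The requirement on densities follows by composing the normal likelihood ratio of Remark 5.3 with the polynomial mean. The inverse Jacobian of the mean has first row $(1,-2\beta')$ and otherwise agrees with $\mathbf 1$. This gives the Fisher bound and $\|I(\theta)^{-1}\|\le9$.

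(i) Write $Y_t=(U_t,V_t)$. The maximum likelihood estimate of $\alpha$ is $\bar U-\|\bar V\|^2$, and $n\|\bar V\|^2$ is $\chi^2_{m-1}$. This proves the first claim.

In (1.2.1), $\beta_{t+1}$ is the mean of $V_1,\dots,V_t$, and

$$n\alpha_{n+1}=\sum_{t\le n}U_t-2\sum_{t\le n}\beta_t'V_t+\sum_{t\le n}\|\beta_t\|^2.$$

The last sum has mean $e_n=(m-1)\sum_{t<n}t^{-1}$. It is a sum of $m-1$ independent copies of a nonnegative Gaussian quadratic form, so its variance is at most $2e_n^2/(m-1)$. The other two terms are centered, with variances $n$ and $4e_n$. Since $e_n/n^{1/2}\to\infty$, we get $n\alpha_{n+1}/e_n\to1$ in probability, which proves the second claim.

(ii) Pass to a subsequence on which $m-1\ge d=\lfloor\kappa n\rfloor$ for some $\kappa>0$, and put $b=1+2\kappa$. We test $\theta=0$ against a random alternative. The first $d$ coordinates of $\beta$ are independent $N(0,2n^{-3/2})$, the others are zero, and $\alpha=-n^{-1/2}-\|\beta\|^2$. Then $n^{1/2}\alpha\to-b$ in probability, and $\|\theta\|\le n^{-1/5}$ with probability tending to one.

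Under this alternative, the sufficient statistic $n^{1/2}\bar Y$ has independent coordinates. The first is $N(-1,1)$, the next $d$ are $N(0,1+2n^{-1/2})$, and the rest are $N(0,1)$. The log likelihood ratio therefore converges in law to $N(-b/2,b)$ under $\theta=0$. By the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-b^{1/2}/2)+o(1)$, where $\Phi$ is the normal distribution function.

An estimator with the stated property would have it uniformly on $\|\theta\|\le n^{-1/5}$. The test that rejects when $n^{1/2}\hat\alpha<-b/2$ would then have error probabilities with sum tending to $2\Phi(-b/2)$. This is impossible, since $b>1$. ∎

**5.5. Remark.** Theorems 4.3 and 5.4 show that $m=o(n)$ is the exact range for the models of Theorem 4.3, for recursive and nonrecursive estimates alike.

For finite $s$, the exponent $1-1/s$ in (3.1.1) agrees with a lower bound of Koltchinskii and Zhilova (2021). In the model $N(\theta,\mathbf 1)$ with $m\le n$, they show that the worst functional of smoothness $s$ has minimax mean squared error at least of order $(m/n)^s$ over the unit ball.

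We do not know whether a logarithmic factor is necessary in Theorem 3.2. In our proof it arises because the recursion must forget its starting point to within $o(n^{-1/2})$ without knowing $H$.
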